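# A SHORT PROOF OF STRONG CONVERGENCE RATES FOR KERNEL ESTIMATORS OF PRODUCT DENSITIES

Claude

*Autonomous unpublished manuscript*

We give a short, elementary proof of the almost sure rates that Heinrich and Liebscher obtained for kernel estimators of the second-order product density of a stationary absolutely regular point process in $\mathbb R^d$. We work under their mixing, moment and smoothness conditions, which include a Lipschitz kernel for uniform results. One argument covers pointwise and uniform convergence in all three mixing regimes and gives a sharper bound. This bound implies their pointwise theorem for all admissible bandwidths $b_n$. It implies their uniform theorem whenever the rate asserted there is $O(1/b_n)$, and so whenever that rate tends to zero, as their proof assumes. A supplement removes this proviso for mixing rates $O(t^{-q})$ with $q>d^2$ and shows that it cannot be removed in general.

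*Keywords:* Product density; kernel estimator; absolute regularity; uniform strong convergence; rates of convergence

*AMS subject classifications:* Primary: 60G55; Secondary: 62G20

## 1. INTRODUCTION

The second-order product density of a stationary point process tells how often two of its points differ by a given vector. It is estimated by smoothing the differences seen in one realization over a large window. We study the almost sure error of this estimate as the window grows.

Let $\Psi$ be a simple, strictly stationary point process in $\mathbb R^d$ with intensity $\lambda\in(0,\infty)$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\nu_d$ for Lebesgue measure, $o$ for the origin and $b(x,s)$ for a closed ball, and we put $E_s=[-s,s]^d$. The product density $\varrho^{(l)}$, if it exists, is defined by

$$
\mathbb E\sum_{x_1,\dots,x_l\in\Psi}^{\ne}f(x_1,\dots,x_l)=\lambda\int f(x_1,\dots,x_l)\,\varrho^{(l)}(x_2-x_1,\dots,x_l-x_1)\,dx_1\cdots dx_l \tag{1.1}
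$$

for measurable $f\ge0$, where the sum runs over tuples of distinct points.

Let $\mathcal F_\Psi(E)$ be the $\sigma$-field generated by the points in $E$. The absolute regularity coefficient $\beta(\mathcal X,\mathcal Y)$ is the distance $\sup_A|P'(A)-P''(A)|$ between the joint law $P'$ of two $\sigma$-fields and the product $P''$ of its marginals.

**Condition $\beta$.** There is a non-increasing function $\beta_\Psi$ with limit zero such that

$$
\beta\big(\mathcal F_\Psi(E_s),\mathcal F_\Psi(E_{s+t}^c)\big)\le\max\{1,s/t\}^{d-1}\beta_\Psi(t),\qquad s,t\ge1 .
$$

Our upper bounds use only the case $s=t$.

Kernel estimators of product densities go back to Brillinger and Krickeberg; see [7] for the history. Their strong rates under Condition $\beta$ are due to Heinrich and Liebscher [7, Theorems 2.2 and 2.3]. The proof there finds the asymptotic variance from a seven-term expansion and transfers the Fuk–Nagaev inequality [5] to sums over blocks. The polynomial term of that inequality is paid at every point of a grid, so the grid has to be coarse. The oscillation between grid points then requires a second family of sums, with its own moment estimates and a second application of the inequality. Florakis, Letort, Fay and Trevezas [4] have recently used the same scheme for a boundary-corrected estimator of the pair correlation function.

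Our starting point is that the block sums have a majorant which depends neither on the argument of the estimator nor on the bandwidth. A single convergent random series bounds all these majorants along the sample path. After that, an upper bound for the variance and the inequality $e^u\le1+u+u^2$, $|u|\le1$, suffice, and a grid of any polynomial size costs only a constant factor. We can therefore take the grid so fine that the oscillation is trivial. The Fuk–Nagaev inequality, the second family of sums, the variance asymptotics and the separate block lengths for the three regimes are no longer needed. The proof uses no result of [7].

The individual devices are known. Comparing separated blocks with independent ones goes back to Volkonskii and Rozanov [9], see also Yu [11]. We arrange the blocks as in [7], where the two covariance estimates in our Lemma 3.1 also appear; the second is Yoshihara's inequality [10]. Disposing of large values before passing to a grid is customary in nonparametric regression, see Masry [8], Hansen [6], and Chen and Christensen [2]. Products of quadratic factors replace exponential moments in Catoni [1]. What we add is their combination with the pathwise bound for whole blocks.

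Section 2 states the results. Section 3 contains two lemmas, from which Section 4 derives the rates. Section 5 is a supplement on bandwidths for which the uniform bound of [7] diverges. The letter $c$ denotes positive constants that may change from line to line and do not depend on $n$, $x$ or $z$. Constants in almost sure $O$-relations may be random.

## 2. RESULTS

Let $W_n=[0,n]^d$, and let the bandwidths $b_n>0$ satisfy $b_n\to0$ and $nb_n\to\infty$. The estimator of $\lambda\varrho^{(2)}$ and its error on a compact set $K$ are

$$
\hat\varrho_n(x)=\frac1{(nb_n)^d}\sum_{x_1,x_2\in\Psi}^{\ne}1_{W_n}(x_1)\,k\Big(\frac{x_2-x_1-x}{b_n}\Big),\qquad
\Delta_n(K)=\sup_{x\in K}|\hat\varrho_n(x)-\lambda\varrho^{(2)}(x)| .
$$

Put $K_\varepsilon=K+b(o,\varepsilon)$. The following conditions are those of [7].

**Condition $\mathcal K(d,p)$.** The kernel $k$ is bounded and measurable, vanishes outside some ball $b(o,R)$ and has integral one. Its moments of orders $1,\dots,p-1$ vanish.

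**Condition $\mathcal L$.** The kernel is Lipschitz continuous, with constant $L$.

**Condition $\mathcal M(2\gamma)$.** $\mathbb E\,\Psi([0,1]^d)^{2\gamma}<\infty$, and $\varrho^{(2)},\varrho^{(3)},\varrho^{(4)}$ exist.

**Condition $\mathcal P(K)$.** The function $\varrho^{(2)}$ is continuous on $K$ and, for some $\varepsilon>0$,

$$
\sup_{u,v\in K_\varepsilon\cup(-K_\varepsilon)}\varrho^{(3)}(u,v)<\infty,\qquad
\sup_{u,v\in K_\varepsilon,\ w\in\mathbb R^d}\varrho^{(4)}(u,w,v+w)<\infty .
$$

The three mixing regimes are:

- *Case (i):* $\gamma>2$ and $\beta_\Psi(t)=O(t^{-q})$ for some $q>2d\gamma/(\gamma-2)$.
- *Case (ii):* $\gamma>2$ and $\beta_\Psi(t)=O(\exp\{-at^{a'}\})$ for some $a,a'>0$.
- *Case (iii):* $\gamma\ge2$ and $\beta_\Psi(t_0)=0$ for some $t_0$.

Define

$$
\eta_0=d\Big(1-\frac1\gamma\Big)\frac{q-1}{q+d}\ \text{ in Case (i)},\qquad
\eta_0=d\Big(1-\frac1\gamma\Big)\ \text{ in Cases (ii) and (iii)}.
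$$

**Theorem 2.1.** *Assume Conditions $\beta$, $\mathcal M(2\gamma)$, $\mathcal K(d,p)$ and $\mathcal P(K)$, with $p\in\mathbb N$, and one of the Cases (i)–(iii). Let $\varrho^{(2)}$ have bounded partial derivatives of order $p$ on some $K_\varepsilon$. Unless $K$ is a single point, assume also Condition $\mathcal L$. Then, for every $\eta<\eta_0$,*

$$
\Delta_n(K)=O\bigg(\sqrt{\frac{\ln n}{(nb_n)^d}}+n^{-\eta}b_n^{-d}+b_n^p\bigg)\qquad\mathbb P\text{-a.s.} \tag{2.1}
$$

The exponent used in [7] is $\theta=\eta_0-1/\gamma$, that is,

$$
\theta=\frac{q(\gamma d-d-1)-\gamma d}{\gamma(d+q)}\ \text{ in Case (i)},\qquad
\theta=\frac{\gamma d-d-1}{\gamma}\ \text{ in Cases (ii) and (iii)}. \tag{2.2}
$$

Taking $K=\{x\}$ and $\eta=\theta$ gives the pointwise Theorem 2.2 of [7], without the logarithmic factor in its middle term. The uniform theorem follows as well.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let $\theta$ be given by (2.2), or be any other number below $\eta_0$, and put*

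$$
\zeta_n=n^{-\gamma\theta/(d+\gamma)}\,b_n^{-d(1+\gamma)/(d+\gamma)} .
$$

*If $\zeta_n=O(1/b_n)$, in particular if $\zeta_n\to0$, then*

$$
\Delta_n(K)=O\bigg(\sqrt{\frac{\ln n}{(nb_n)^d}}+\zeta_n+b_n^p\bigg)\qquad\mathbb P\text{-a.s.} \tag{2.3}
$$

This is Theorem 2.3 of [7], again without the logarithmic factor in the middle term. The improvement in (2.1) also lowers the number of moments needed for the classical rate.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $\eta_0>d(p+d)/(2p+d)$; in Cases (ii) and (iii) this means $\gamma>2+d/p$. Then the bandwidths $b_n=(n^{-d}\ln n)^{1/(2p+d)}$ give*

$$
\Delta_n(K)=O\big((n^{-d}\ln n)^{p/(2p+d)}\big)\qquad\mathbb P\text{-a.s.}
$$

For $d=p=2$ in Cases (ii) and (iii), the threshold for $\gamma$ is thus $3$, whereas (2.3) with the exponent (2.2) leads to $15/2$.

**Remark 1.** The proof in [7, Section 5.4] assumes that the rate tends to zero, so Corollary 2.1 covers every bandwidth treated there. That assumption is described as no loss of generality and is absent from the statement of the theorem. If $b_n\zeta_n$ is unbounded, (2.3) asserts no convergence. For completeness we show that it usually remains true even then, but not always.

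**Proposition 2.1.** *(a) The condition $\zeta_n=O(1/b_n)$ can be omitted from Corollary 2.1 in Cases (ii) and (iii). It can be omitted in Case (i) if $q>d^2$, which always holds for $d\le2$.*

*(b) It cannot be omitted in general. In Case (i) with $d=72$, there is an example satisfying the assumptions of Theorem 2.1 for which (2.3) with the exponent (2.2) fails almost surely, even if $\zeta_n$ is multiplied by a power of $\ln n$.*

## 3. BOUNDS FOR SUMS OVER PAIRS OF POINTS

The assumptions of Theorem 2.1 are in force. In Cases (ii) and (iii) we have $\beta_\Psi(t)=O(t^{-q})$ for every $q$, and we fix $q$ as large as required. After decreasing $\varepsilon$, the function $\varrho^{(2)}$ is bounded on $K_\varepsilon$. We take $n$ so large that $b_n\le1$ and $(R+1)b_n\le\varepsilon$.

For $z\in\mathbb Z^d$, $x\in K$ and finite $B\subset\mathbb Z^d$, put $Q_z=z+[0,1)^d$ and

$$
U_z(x)=\sum_{x_1,x_2\in\Psi}^{\ne}1_{Q_z}(x_1)\,k\Big(\frac{x_2-x_1-x}{b_n}\Big),\qquad
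S_B(x)=\sum_{z\in B}\big(U_z(x)-\mathbb EU_z(x)\big).
$$

Let $I_n=\{0,\dots,n-1\}^d$. Almost surely no point lies on the boundary of any $W_n$, and so

$$
S_{I_n}(x)=(nb_n)^d\big(\hat\varrho_n(x)-\mathbb E\hat\varrho_n(x)\big). \tag{3.1}
$$

Fix $r\ge1$ with $Q_o+K_\varepsilon\subset E_r$. Only points in $z+E_r$ contribute to $U_z(x)$. Hence

$$
|U_z(x)-\mathbb EU_z(x)|\le cM_z,\qquad\text{where } M_z=\Psi(z+E_r)^2+\mathbb E\,\Psi(E_r)^2 . \tag{3.2}
$$

The $M_z$ are identically distributed, have a finite moment of order $\gamma$, and depend on neither $x$ nor $n$.

**Lemma 3.1.** *For all $x\in K$ and finite $B\subset\mathbb Z^d$, we have $\mathbb E S_B(x)^2\le c\,b_n^d\,\#B$.*

*Proof.* Let $C_z=|\operatorname{Cov}(U_o(x),U_z(x))|$. By stationarity it suffices to show that $\sum_zC_z\le cb_n^d$.

Put $A=b(x,Rb_n)$. Let $N_z$ count the pairs $(x_1,x_2)$ of distinct points with $x_1\in Q_z$ and $x_2-x_1\in A$. Then $|U_z(x)|\le cN_z$ and $\mathbb EN_z\le c\nu_d(A)$. The product $N_oN_z$ counts couples of such pairs, which we sort by their common points.

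By (1.1) and Condition $\mathcal P(K)$, the mean number of couples with no common point is

$$
\lambda\int_{Q_o}\int_{Q_z-y}\int_{A^2}\varrho^{(4)}(u,w,v+w)\,d(u,v)\,dw\,dy\le c\nu_d(A)^2 . \tag{3.3}
$$

If there is exactly one common point, it lies in $E_r$, and the other two points differ from it by vectors in $A\cup(-A)$. The mean number of these couples is at most

$$
4\lambda\,\nu_d(E_r)\int_{(A\cup(-A))^2}\varrho^{(3)}(u,v)\,d(u,v)\le c\nu_d(A)^2 . \tag{3.4}
$$

There are at most $2N_o$ couples with two common points, and none if $|z|\ge4r$. Therefore

$$
C_z\le cb_n^d\ \text{ for all }z,\qquad C_z\le cb_n^{2d}\ \text{ for }|z|\ge4r. \tag{3.5}
$$

For $|z|\ge4r$, let $\mu$ be the joint law of $U_o(x)$ and $U_z(x)$ minus the product of their laws. Condition $\beta$ with $s=t=|z|/4$ gives $|\mu|(\mathbb R^2)\le2\beta_\Psi(|z|/4)$. In Case (iii), $C_z$ thus vanishes outside a fixed finite set, and we are done. Otherwise Hölder's inequality and (3.2) give

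$$
C_z\le\int|uv|\,d|\mu|\le\big(2\,\mathbb E|U_o(x)|^\gamma\big)^{2/\gamma}\big(2\beta_\Psi(|z|/4)\big)^{1-2/\gamma}\le c|z|^{-q(\gamma-2)/\gamma}.
$$

The geometric mean of this bound and the second bound in (3.5) is $cb_n^d|z|^{-q(\gamma-2)/(2\gamma)}$. It is summable over $z$ because $q(\gamma-2)/(2\gamma)>d$. $\square$

Now fix $\tau$ with

$$
\frac{d+1}{d+q}<\tau<1 \tag{3.6}
$$

and put $t=\lceil n^\tau\rceil$. The non-empty sets $I_n\cap(tj+[0,t)^d)$, $j\in\mathbb Z^d$, are called *blocks*. There are at most $(2n/t)^d$ of them.

**Lemma 3.2.** *Let the sets $G_n\subset K$ and the numbers $T_n>0$ be non-random, with $\#G_n=O(n^D)$ for some $D$ and $T_n^2\ge(nb_n)^d/\ln n$. Then almost surely, for all large $n$ and all $x\in G_n$,*

$$
\max_{B\text{ a block}}|S_B(x)|\le T_n\quad\text{implies}\quad|S_{I_n}(x)|\le c\,T_n\ln n .
$$

*Proof.* Divide the blocks into $2^d$ classes according to the parities of the coordinates of $j$. For one class $\mathcal C$ define the non-negative variable

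$$
Z_n=\sum_{x\in G_n}\ \sum_{\sigma=\pm1}\ \prod_{B\in\mathcal C}\Big(1+\frac{\sigma S_B(x)}{T_n}+\frac{S_B(x)^2}{T_n^2}\Big).
$$

If the vectors $(S_B(x))_{x\in G_n}$, $B\in\mathcal C$, were independent, Lemma 3.1 would bound the mean of $Z_n$ by

$$
2\,\#G_n\exp\{c(nb_n)^d/T_n^2\}=O(n^{D'})
$$

for a constant $D'>0$.

These vectors depend on the points in cubes of side $t+2r$ whose centres are at least $2t$ apart in the maximum norm. Let $t>6r$ and move one centre to the origin. Its cube then lies in $E_{2t/3}$, and all the others lie outside $E_{4t/3}$. Splitting off one vector at a time, we see from Condition $\beta$ that the joint law differs from the product law by at most $\#\mathcal C\,\beta_\Psi(2t/3)$ on every event. Markov's inequality under the product law now gives

$$
\mathbb P(Z_n>n^{D'+2})=O\big(n^{-2}+n^dt^{-d-q}\big).
$$

This is summable by (3.6). By the Borel–Cantelli lemma, almost surely $Z_n\le n^{D'+2}$ for all large $n$.

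Since $e^u\le1+u+u^2$ for $|u|\le1$, every $x\in G_n$ with $\max_B|S_B(x)|\le T_n$ then satisfies

$$
\exp\Big\{\frac1{T_n}\Big|\sum_{B\in\mathcal C}S_B(x)\Big|\Big\}\le Z_n\le n^{D'+2}.
$$

Take logarithms and add over the $2^d$ classes. $\square$

## 4. PROOFS OF THE RATES OF CONVERGENCE

### 4.1. Proof of Theorem 2.1

With $q$ large enough in Cases (ii) and (iii), we have $\eta<d(1-1/\gamma)(q-1)/(q+d)$ in every case. We can therefore choose $\tau$ close to the lower end of (3.6), and $\delta\in(0,1)$ small, so that

$$
\alpha:=\tau d\Big(1-\frac1\gamma\Big)+\frac{d+\delta}{\gamma}<d-\eta .
$$

*The blocks.* The series

$$
V=\sum_{z\in\mathbb Z^d}(1+|z|)^{-d-\delta}M_z^\gamma
$$

has finite mean, so it converges almost surely. By Hölder's inequality, simultaneously for all $n$ and all $B\subset I_n$,

$$
\sum_{z\in B}M_z\le(\#B)^{1-1/\gamma}\,(Vn^{d+\delta})^{1/\gamma}. \tag{4.1}
$$

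Together with (3.2), this shows that almost surely $|S_B(x)|=O(n^\alpha)$, uniformly over all blocks $B$ and all $x\in K$. These sums are therefore eventually smaller than

$$
T_n=\sqrt{\frac{(nb_n)^d}{\ln n}}+\frac{n^{d-\eta}}{\ln n}.
$$

*The grid.* Choose $G_n\subset K$ with $O(n^{d(d+2)})$ points such that each $x\in K$ is within Euclidean distance $n^{-d-2}$ of some $x'\in G_n$. Lemma 3.2 gives $\max_{x'\in G_n}|S_{I_n}(x')|=O(T_n\ln n)$ almost surely. If $K$ is a single point, then $G_n=K$. Otherwise Condition $\mathcal L$ and (4.1) with $B=I_n$ give

$$
|S_{I_n}(x)-S_{I_n}(x')|\le\frac{L}{n^{d+2}b_n}\sum_{z\in I_n}M_z=O\Big(\frac1{nb_n}\Big)=o(1).
$$

As $T_n\ln n\to\infty$, it follows from (3.1) that almost surely

$$
\sup_{x\in K}|\hat\varrho_n(x)-\mathbb E\hat\varrho_n(x)|=O\Big(\frac{T_n\ln n}{(nb_n)^d}\Big)=O\bigg(\sqrt{\frac{\ln n}{(nb_n)^d}}+n^{-\eta}b_n^{-d}\bigg). \tag{4.2}
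$$

*The bias.* By (1.1), $\mathbb E\hat\varrho_n(x)=\lambda\int k(y)\varrho^{(2)}(x+b_ny)\,dy$. Expand $\varrho^{(2)}$ about $x$ up to order $p-1$. By Condition $\mathcal K(d,p)$, the Taylor polynomial contributes exactly $\lambda\varrho^{(2)}(x)$. The remainder contributes $O(b_n^p)$, uniformly in $x\in K$. This proves (2.1). $\square$

### 4.2. Proof of Corollaries 2.1 and 2.2

If $b_n\zeta_n$ is bounded, then $n^{-\theta}b_n^{-d}=\zeta_n(b_n\zeta_n)^{d/\gamma}=O(\zeta_n)$. Thus (2.1) with $\eta=\theta$ gives Corollary 2.1. For Corollary 2.2 take $\eta=d(p+d)/(2p+d)$. All three terms in (2.1) are then $O(b_n^p)$. $\square$

## 5. PROOFS FOR DIVERGENT BOUNDS

### 5.1. Proof of Proposition 2.1(a)

The number $\zeta_n$ is a weighted geometric mean of $n^{-\theta}b_n^{-d}$ and $1/b_n$, and so is at least their minimum. In view of (4.2), it suffices to prove

$$
\sup_{x\in K}|\hat\varrho_n(x)-\mathbb E\hat\varrho_n(x)|=O\bigg(\sqrt{\frac{\ln n}{(nb_n)^d}}+\frac1{b_n}\bigg)\qquad\mathbb P\text{-a.s.} \tag{5.1}
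$$

For $d=1$ this follows from (3.1) and (3.2), since $\sum_{z\in I_n}M_z=O(n)$ by Birkhoff's ergodic theorem.

Let $d\ge2$. We may suppose $q>d^2$ in all three cases, so (3.6) allows $\tau<1/d$. This time put

$$
T_n=\sqrt{\frac{(nb_n)^d}{\ln n}}+\frac{(nb_n)^d}{b_n\ln n},
$$

which tends to infinity. Cover $K$ by $O(b_n^{-d})$ balls $b(y,b_n)$ with $y\in K$. For such a centre $y$ and a block $B$, let $N$ count the pairs with first point in $\bigcup_{z\in B}Q_z$ and difference in $A=b(y,(R+1)b_n)$. For $x\in K\cap b(y,b_n)$ we have

$$
|S_B(x)|\le\|k\|_\infty(N+\mathbb EN),\qquad\mathbb EN\le c(tb_n)^d=o(T_n).
$$

At least $N(N-2)$ couples of these pairs have at most one common point. Hence (3.3), (3.4) and Markov's inequality give $\mathbb P(N\ge s)\le c(tb_n)^{2d}s^{-2}$ for $s\ge4$. The probability that $N\ge T_n/(2\|k\|_\infty)$ for some $y$ and $B$ is therefore at most

$$
c\,b_n^{-d}\Big(\frac nt\Big)^d\frac{(tb_n)^{2d}}{T_n^2}\le\frac{c\,t^d\,b_n^2\ln^2n}{(nb_n)^d}\le c\,n^{\tau d-2}\ln^2n .
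$$

This is summable. So almost surely all block sums are eventually at most $T_n$ in modulus, uniformly on $K$. The grid step of Section 4.1 now gives (5.1). $\square$

### 5.2. Proof of Proposition 2.1(b)

Take $d=72$, $\gamma=4$, $q=5d$, $p=1$, $K=b(o,1)$ and $b_n=n^{-1}\ln n$ for $n\ge2$. Let $k$ be the probability density proportional to $\max\{1-\|y\|,0\}$, and let $\phi$ be a smooth probability density supported in $b(o,1/2)$.

For $j\ge1$ put $t=4^j$, $n=t^6$ and $N=t^{d/2}$. A cluster of type $j$ consists of the $N$ pairs of points

$$
tY_i,\qquad tY_i+X+b_nY_i',\qquad i=1,\dots,N,
$$

where $X,Y_i,Y_i'$ are independent with density $\phi$. Attach independent clusters of this type to the points of a Poisson process of intensity $n^{-d}$. Let $\Psi$ be the independent superposition of these processes over $j$. It is a simple stationary Poisson cluster process.

We use two known facts about such a process, with centre intensity $\lambda_c$, typical cluster $\Psi_c$ and cluster radius $R_c$. First, Condition $\beta$ holds with $\beta_\Psi(s)\le c\,\mathbb E R_c^d1(R_c\ge s/4)$; this bound of Heinrich is recalled in [7, Section 1]. Second, the (factorial) cumulant measures are obtained by integrating the (factorial) moment measures of the shifted cluster $\Psi_c+y$ against $\lambda_c\,dy$; see [3].

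*Mixing and moments.* A cluster of type $j$ has radius at most $t$. Thus

$$
\beta_\Psi(s)\le c\sum_{j:\,t\ge s/4}t^dn^{-d}=O(s^{-5d}),
$$

and Case (i) applies because $5d>4d$. The number of points of a cluster in a unit cube is at most twice a binomial variable with mean $O(Nt^{-d})=O(1)$. It vanishes unless the centre lies in a set of volume $O(t^d)$. So each cumulant of $\Psi([0,1]^d)$ is at most a constant times $\sum_jt^dn^{-d}<\infty$, and all moments are finite.

*Product densities.* There are $O(N^m)$ ways to select at most four points of a cluster that involve exactly $m$ indices $i$. Keep one selected point for each index. Given $X$ and the $Y_i'$, the joint density of these $m$ points, integrated over the cluster centre, is $O(t^{-d(m-1)})$. The other selected points are determined by at most two displacements $X+b_nY_i'$. One displacement has a bounded density. Two have a joint density of order $O(b_n^{-d})$, and they occur only if $m=2$.

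Since $N^mt^{-d(m-1)}=N^{2-m}$, type $j$ contributes

$$
O\big(Nn^{-d}+(nb_n)^{-d}\big)=O(j^{-d})
$$

to each factorial cumulant density of order at most four. These densities are therefore bounded. So are $\varrho^{(2)},\varrho^{(3)},\varrho^{(4)}$, which up to the factor $\lambda$ are finite sums of products of them.

The difference of two points of a cluster has an independent summand $\pm X$ or $\pm tY_i$. Its density is therefore smooth, with a uniformly bounded gradient. As $\sum_jN^2n^{-d}<\infty$, the function $\varrho^{(2)}$ has bounded first derivatives. All assumptions of Theorem 2.1 hold.

*The lower bound.* The events that a centre of type $j$ falls in $[n/4,3n/4]^d$ are independent and have probability $1-\exp\{-2^{-d}\}$. Almost surely infinitely many of them occur. The corresponding cluster lies in $W_n$, its vector $X$ belongs to $K$, and $k(Y_i')\ge k(o)/2$ for each $i$. Since $k\ge0$, for these $n$ we obtain

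$$
\sup_{x\in K}\hat\varrho_n(x)\ge\hat\varrho_n(X)\ge\frac{cN}{(nb_n)^d}=\frac{c\,n^6}{\ln^{72}n}.
$$

On the other hand, $\theta>0$ gives $\zeta_n\le b_n^{-5}\le n^5$, and the other two terms in (2.3) tend to zero. As $\varrho^{(2)}$ is bounded, (2.3) fails, with or without a logarithmic factor. $\square$
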